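# THE COMPUTATIONAL PRICE OF OUTLIERS IN LOW-RANK TENSOR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once a good initial estimate is available, adversarial outliers cost only a constant factor in the number of Gaussian measurements needed to recover a tensor of low Tucker rank. We ask what they cost when that estimate must also be computed. For order-$K$ tensors of side $n$ and rank $r$, we identify the threshold

$$m_\star=\min_{2\le \ell\le K-1}\max\{n^{K-\ell}r^{\ell},\;n^{K/2}r^{\ell/2}\},$$

which is of order $n^{3/2}r+nr^2$ when $K=3$. With $O(m_\star)$ measurements, a polynomial-time method started at zero converges linearly, for any condition number and any fixed outlier fraction below $1/2$. Polynomially below $m_\star$, a vanishing fraction of bounded outliers at random positions hides a well-conditioned tensor from every low-degree polynomial test. In contrast, about $n^{K/2}r+r^K$ measurements suffice for consistent estimation up to scale when the outliers are independent of the design. We also prove that truncated spectral initialization can fail until the sample size reaches $n^{K-1}r$.

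***Index Terms*** — robust tensor regression, Tucker decomposition, adversarial outliers, low-degree lower bounds

## 1. INTRODUCTION

Multiway signals in imaging and data analysis are often observed through a small number of linear measurements, some of which are faulty or have been tampered with. A basic model is

$$y=\mathcal A(\mathcal X_\star)+s\in\mathbb R^m. \tag{1}$$

Here $\mathcal X_\star$ is an order-$K$ tensor of side $n$ and multilinear rank at most $(r,\dots,r)$, the map $\mathcal A$ is Gaussian, and $s$ has at most $p_sm$ nonzero entries.

For $K=3$, Tong, Ma and Chi [1] showed that a scaled subgradient method (ScaledSM) on the least absolute deviation loss converges locally at a rate free of the condition number $\kappa$. Their guarantee allows adversarial outlier values and needs only $m\gtrsim nr+r^3$, the number of parameters. They proposed a truncated spectral initialization and left global convergence open.

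Even without outliers, efficient initialization is believed to require $m\gtrsim n^{K/2}$ [4]. Since outliers are essentially free in the local theory, one might expect them to be free globally as well.

> *Does corrupting a few responses, while leaving the design intact, increase the number of measurements that an efficient algorithm needs?*

### 1.1. Our contributions: the threshold under adversarial outliers

Within the low-degree framework the answer is yes, and we determine by how much. Define

$$D_\ell:=n^{K-\ell}r^\ell,\qquad E_\ell:=n^{K/2}r^{\ell/2},\qquad m_\star:=\min_{2\le\ell\le K-1}\max\{D_\ell,E_\ell\}. \tag{2}$$

Theorem 1 gives a globally convergent algorithm that uses $O(m_\star)$ measurements, with no logarithmic factor and no dependence on $\kappa$. Theorem 2, our main result, gives a lower bound that matches it up to logarithmic factors. The table lists the orders of the relevant sample sizes.

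| | $K=3$ | $K=4$ | general $K$ |
|---|---|---|---|
| Number of parameters | $nr+r^3$ | $nr+r^4$ | $nr+r^K$ |
| Oblivious outliers (Prop. 1a) | $n^{3/2}r+r^3$ | $n^2r+r^4$ | $n^{K/2}r+r^K$ |
| **Adversarial outliers (Thms. 1, 2)** | $n^{3/2}r+nr^2$ | $n^2r^{3/2}+nr^3$ | $m_\star$ |
| Balanced unfolding [5] | $n^2r$ | $n^2r^2$ | $n^{\lceil K/2\rceil}r^{\lfloor K/2\rfloor}$ |
| Initialization of [1] fails below (Prop. 1b) | $n^2r$ | $n^3r$ | $n^{K-1}r$ |

The second and third rows separate when $\sqrt n\ll r\ll n$ for $K=3$, and whenever $1\ll r\ll n$ for $K\ge4$. For example, take $K=3$ and $r=n^{3/4}$. With oblivious outliers, a spectral method is consistent as soon as $m$ outgrows the parameter count $n^{9/4}$. With adversarial outliers the threshold is $n^{5/2}$, so here the outliers create the entire computational gap.

### 1.2. Related works

For uncorrupted third-order regression at small rank, factored gradient methods need $n^{3/2}r\kappa^4$ [3] or $n^{3/2}r^{3/2}\kappa^2$ [2] measurements. Luo and Zhang [4] proved a low-degree lower bound of order $n^{K/2}$. Mu et al. [5] analyzed the nuclear norm of a balanced unfolding. Foster and Risteski [6] obtained a sum-of-squares guarantee of order $n^{3/2}r^2$, up to logarithms, for orthogonally decomposable tensors under the square loss. Robust subgradient methods have been developed for heavy-tailed noise [7] and for tensor trains [8]. We know of no earlier lower bound separating (1) from its uncorrupted version.

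Adversaries are known to defeat fragile second-moment statistics in mean testing [9] and sparse PCA [10]. The former work also separates oblivious from adaptive contamination. For unstructured noisy regression, Diakonikolas et al. [11] showed that response contamination limits the accuracy that efficient methods can attain.

Our proofs borrow several ideas. The combination of matrix rearrangement with Cauchy–Schwarz comes from sum-of-squares certificates for tensors [12, 13]. Lemma 1(b) follows the moment method of Haagerup–Thorbjørnsen and Pisier [14, 15]. Quiet planting by a negative covariance perturbation appears in [16], and moment matching by Legendre polynomials in [17].

### 1.3. Paper organization and notation

Section 2 presents the model and the algorithms. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

**Notation.** The order $K\ge3$ is fixed, $1\le r\le n/2$, and $N:=n^K$. Positive constants $c,C$ depend only on $K$. We identify tensors with vectors in $\mathbb R^N$ and write $\mathbb T_r$ for those whose $K$ matricizations all have rank at most $r$. The condition number $\kappa$ is the ratio of the largest to the smallest nonzero singular value among these matricizations.

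The truncated higher-order SVD $\mathcal H_r$ projects each mode onto its top $r$ left singular vectors. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_*$. Vectorization is row by row, and $a\ll b$ means $a/b\to0$.

## 2. FORMULATION AND PROPOSED ALGORITHM

Let $\mathcal A(\mathcal X)=(\langle\mathcal A_i,\mathcal X\rangle)_{i\le m}$, where the $\mathcal A_i$ are the rows of a standard Gaussian matrix $A\in\mathbb R^{m\times N}$. The outliers are supported on an unknown set $S$, independent of $A$, with $|S|\le p_sm$ and $p_s<1/2$. We call them *adversarial* if their values may depend on $(A,\mathcal X_\star)$, and *oblivious* if $s$ is independent of $A$. Put

$$f(\mathcal X):=\tfrac1m\|\mathcal A(\mathcal X)-y\|_1,\qquad \mu:=\sqrt{2/\pi}\,(1-2p_s).$$

To see where (2) comes from, project $\mathcal A^*(y)/\|y\|_2$ onto candidate factor subspaces in $\ell$ of its modes. Correct subspaces capture signal energy of order $m$. Noise contributes a background $D_\ell$, and deviations from it can be certified to be $O(E_\ell)$. With oblivious outliers the background can be subtracted. An adversary can alter it, so the signal must exceed both quantities.

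### 2.1. A semidefinite relaxation

Let $\ell$ attain the minimum in (2), and set

$$n_0:=n^{\lfloor\ell/2\rfloor},\qquad \nu:=n^\ell/n_0^2\in\{1,n\},\qquad L:=n^{K-\ell}.$$

Then $N=n_0^2\nu L$ and $\nu\le\min\{n_0,L\}$. Define two linear maps, each of which only rearranges entries, by

$$\mathcal R_1(F_1\otimes F_2\otimes F_3)=\operatorname{vec}F_1\otimes\operatorname{vec}F_2\otimes\operatorname{vec}F_3,\qquad \mathcal R_2(H_1\otimes H_2)=\operatorname{vec}H_1(\operatorname{vec}H_2)^\top .$$

Here $F_1,F_2$ are $n_0\times n_0$, $F_3$ is $\nu\times\nu$, and $H_1,H_2$ are $n_0^2\times n_0^2$.

Let $\mathbb K$ be the set of $x\in\mathbb R^N$ for which there are symmetric matrices $\Pi$ and $\Omega$, of sizes $n^\ell$ and $n_0^4$, such that

$$\begin{gathered}xx^\top\preceq\Pi\otimes I_L,\qquad \Pi\preceq I,\qquad \mathcal R_1(\Pi)\mathcal R_1(\Pi)^\top\preceq\Omega\otimes I_{\nu^2},\\ \max\{\operatorname{tr}\Pi,\ \operatorname{tr}\Omega,\ \|\mathcal R_2(\Omega)\|_*\}\le(2r)^\ell .\end{gathered} \tag{3}$$

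The matrix $\Pi$ stands for a product of $\ell$ factor projections. By Schur complements, $\mathbb K$ is convex and has a semidefinite description of size $n^{O(K)}$. It is also compact and symmetric.

### 2.2. Proposed shrinking trust-region method

Set $\mathcal X_0=0$, $\lambda_t=2^{-t}\lambda$ and $\epsilon_0=1/(6+6\sqrt K)$. At step $t$, find $\mathcal Z_t\in\mathcal X_t+\lambda_t\mathbb K$ with

$$f(\mathcal Z_t)\le\min_{\mathcal X\in\mathcal X_t+\lambda_t\mathbb K}f(\mathcal X)+\epsilon_0\mu\lambda_t,\qquad\text{and put}\qquad \mathcal X_{t+1}=\mathcal H_r(\mathcal Z_t). \tag{4}$$

Each step consists of one semidefinite program and one higher-order SVD.

### 2.3. Spectral initializations

For comparison, consider

$$\mathcal X_{\rm sp}:=\mathcal H_r(\mathcal A^*(v)). \tag{5}$$

Up to a scalar, the truncated weights of [1] are $v_i=y_i\mathbf 1\{|y_i|\le|y|_{(\lceil p_sm\rceil)}\}$, where $|y|_{(k)}$ is the $k$-th largest amplitude. We also consider the sign weights $v=\operatorname{sign}(y)$.

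## 3. THEORETICAL GUARANTEES

### 3.1. Global linear convergence

**Theorem 1 (Recovery above the threshold).** *Suppose $m\ge Cm_\star/\mu^2$. With probability at least $1-e^{-c\mu^2m}$, the following holds for all $\mathcal X_\star\in\mathbb T_r$ and all $s$ supported on $S$. If $\lambda\ge\|\mathcal X_\star\|_{\mathsf F}$, then the iterates (4) satisfy*

$$\|\mathcal X_t-\mathcal X_\star\|_{\mathsf F}\le2^{-t}\lambda\qquad\text{for all }t\ge0 .$$

*The choice $\lambda=2f(0)/\mu$ is admissible. If $p_s$ is below a small constant, the conclusion also holds simultaneously for all supports $S$.*

For $K=3$, the factor distance used in [1] is at most a constant times the Frobenius error [2]. Hence logarithmically many steps of (4) reach the basin of ScaledSM, whose cheaper iterations can then take over.

### 3.2. A matching lower bound

**Theorem 2 (Hiding below the threshold).** *There is a constant $C_0=C_0(K)$ with the following property. Let $d\ge1$ be an integer, $p\in(0,1/2)$, and $\Lambda:=(d\log n/p)^{C_0}$. Suppose that*

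$$r\ge\Lambda\qquad\text{and}\qquad m\le m_\star/\Lambda .$$

*Then there are laws $\mathbb P$ and $\mathbb Q$ for $(A,y)$, with $A$ standard Gaussian under both, such that:*

1. *Under $\mathbb Q$, the responses $y$ are independent of $A$.*
2. *Under $\mathbb P$, equation (1) holds. The tensor $\mathcal X_\star$ has independent Haar factors and a core with i.i.d. $\mathcal N(0,r^{-K})$ entries. The set $S$ contains each index independently with probability $p$. The objects $A,\mathcal X_\star,S$ are independent, $s$ is supported on $S$, and $\|s\|_\infty\le2$.*
3. *Every polynomial $h(A,y)$ of degree at most $d$ satisfies*

$$|\mathbb E_{\mathbb P}h-\mathbb E_{\mathbb Q}h|\le\Lambda^{-1/4}\sqrt{\operatorname{Var}_{\mathbb Q}h}. \tag{6}$$

As $r\to\infty$, the hidden tensor has $\|\mathcal X_\star\|_{\mathsf F}\to1$ and $\kappa\to1$ in probability. The obstruction is therefore unrelated to ill-conditioning. It also bears on estimation, because even a weakly correlated estimate would solve the testing problem.

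**Corollary 1 (From estimation to testing).** *Fix $\alpha\in(0,1)$ and $\varepsilon,\gamma>0$. Let $r=\lfloor n^\alpha\rfloor$ and $nr+r^K\ll m\le n^{-\varepsilon}m_\star$. For small $\varepsilon'>0$ and large $n$, Theorem 2 applies with $d=\lceil n^{\varepsilon'}\rceil$ and $p=n^{-\varepsilon'}$. Suppose a unit-norm estimator $\widehat{\mathcal X}\in\mathbb T_r$ satisfies $\mathbb P(\langle\widehat{\mathcal X},\mathcal X_\star\rangle\ge\gamma)\to1$. Then the test $\langle y,\mathcal A(\widehat{\mathcal X})\rangle>\gamma m/2$ distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error.*

*Remark 1.* Inequality (6) is unconditional. Its interpretation as hardness for all polynomial-time algorithms rests on the low-degree heuristic [18]. That heuristic has counterexamples in general [19] and can be pessimistic when some responses are noiseless [20]. For polylogarithmic $r$, the threshold $m_\star$ equals $n^{K/2}$ up to logarithms, a case covered by [4].

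### 3.3. Case study: spectral initialization

**Proposition 1.** *Fix $p_s\in(0,1/2)$ and let $n\to\infty$. Let $\mathcal X_\star$ be deterministic, with unit norm and multilinear rank $(r,\dots,r)$.*

*(a) If the outliers are oblivious and $m\gg n^{K/2}r+r^K$, then the sign weights give $\langle\mathcal X_{\rm sp},\mathcal X_\star\rangle/\|\mathcal X_{\rm sp}\|_{\mathsf F}\to1$ in probability.*

*(b) Suppose $\kappa=O(1)$, $|S|=p_sm$ and $nr\ll m\ll n^{K-1}r$. For either choice of weights, there are adversarial outliers on $S$ for which $\langle\mathcal X_{\rm sp},\mathcal X_\star\rangle/\|\mathcal X_{\rm sp}\|_{\mathsf F}\to0$ in probability.*

Thus, already for a rank-one third-order tensor, truncated spectral initialization can be asymptotically orthogonal to the truth throughout $n\ll m\ll n^2$. Method (4) succeeds with $O(n^{3/2})$ measurements.

## 4. PROOFS

We use textbook Gaussian and empirical-process inequalities [23], together with the following facts.

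- **(F1)** For every tensor $\mathcal Z$ and every $\mathcal X\in\mathbb T_r$, one has $\|\mathcal Z-\mathcal H_r(\mathcal Z)\|_{\mathsf F}\le\sqrt K\|\mathcal Z-\mathcal X\|_{\mathsf F}$ [22].
- **(F2)** The unit sphere of $\mathbb T_r$ has an $\epsilon$-net of size $(C/\epsilon)^{r^K+Knr}$ [21]. By Dudley's inequality, its Gaussian width is at most $C\sqrt{nr+r^K}$. If $m\gg nr+r^K$, then $\|\mathcal A(\mathcal X)\|_2^2=(1+o_P(1))\,m\|\mathcal X\|_{\mathsf F}^2$ uniformly on $\mathbb T_{2r}$ [21].
- **(F3)** If $\phi$ is $1$-Lipschitz on $SO(n)$ for the Frobenius metric, then $\|\phi-\mathbb E\phi\|_{L^k}\le C\sqrt{k/n}$ under Haar measure [24, Ch. 5].

### 4.1. Proof of Theorem 1

**Lemma 1.** *(a) Let $g,g'$ be independent standard Gaussian vectors, and let $\beta$ be a bilinear map into a space with seminorm $|\cdot|$. Then*

$$\mathbb E|\beta(g,g)-\mathbb E\beta(g,g)|\le2\,\mathbb E|\beta(g,g')| .$$

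*(b) Let $G^{(j)}_i$ be independent standard Gaussian $n_0\times n_0$ matrices, and let $a$ be a real array of order $t$. Then*

$$\mathbb E\Big\|\sum_{i_1,\dots,i_t}a_{i_1\cdots i_t}\,G^{(1)}_{i_1}\otimes\cdots\otimes G^{(t)}_{i_t}\Big\|\le(C\sqrt{n_0})^t\|a\|_{\mathsf F}.$$

*Proof.* (a) By Jensen's inequality, the left side is at most $\mathbb E|\beta(g,g)-\beta(g',g')|$. This difference equals $\beta(u,v)+\beta(v,u)$, where $u,v=(g\pm g')/\sqrt2$ are independent standard Gaussians.

(b) Call the sum $Z$. By Wick's formula,

$$\mathbb E\operatorname{tr}(G_{i_1}G_{i_2}^\top\cdots G_{i_{2q}}^\top)=\sum_\pi c_\pi\mathbf 1\{i\text{ is constant on each pair of }\pi\}.$$

The sum runs over pairings of $[2q]$, with $c_\pi\ge0$ and $\sum_\pi c_\pi=\mathbb E\operatorname{tr}(GG^\top)^q$. Hence $\mathbb E\operatorname{tr}(ZZ^\top)^q$ is a sum, over $\pi_1,\dots,\pi_t$, of $\prod_jc_{\pi_j}$ times a full contraction of $2q$ copies of $a$.

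Each contracted index joins two different copies. Repeated Cauchy–Schwarz therefore bounds the contraction by $\|a\|_{\mathsf F}^{2q}$, and

$$\mathbb E\|Z\|^{2q}\le\|a\|_{\mathsf F}^{2q}\,(n_0\,\mathbb E\|G\|^{2q})^t .$$

Take $q=n_0$ and use $(\mathbb E\|G\|^{2q})^{1/2q}\le2\sqrt{n_0}+C\sqrt q$. ∎

**Lemma 2.** *The set $\mathbb K$ lies in the unit ball and contains every $x\in\mathbb T_{2r}$ of norm at most one. Its Gaussian width $W:=\mathbb E\sup_{x\in\mathbb K}\langle g,x\rangle$ satisfies $W^2\le Cm_\star$.*

*Proof.* The first claim follows from $xx^\top\preceq I$.

For the second, let $\Pi$ be the Kronecker product of the projections onto the first $\ell$ mode spaces of $x$. Group it as $F_1\otimes F_2\otimes F_3$, put $f_j=\operatorname{vec}F_j$, and take $\Omega=\|F_3\|_{\mathsf F}^2\,f_1f_1^\top\otimes f_2f_2^\top$. The three matrix inequalities in (3) hold. The three quantities in its second line all equal $\operatorname{rank}\Pi\le(2r)^\ell$.

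For the width, let $M$ be the $n^\ell\times L$ unfolding of $g$, and let $M'$ be an independent copy. Write $|H|:=\sup|\langle\Pi,H\rangle|$, the supremum being over feasible $\Pi$. For $x\in\mathbb K$,

$$\langle g,x\rangle^2\le\langle\Pi,MM^\top\rangle\le L(2r)^\ell+|MM^\top-LI| .$$

Lemma 1(a) gives

$$W^2\le CD_\ell+2\,\mathbb E|MM'^\top|. \tag{7}$$

Slice $M$ into $n_0\times n_0$ matrices $G_{bi}$, with $b\in[L]$ and $i\in[\nu]$, and slice $M'$ likewise. The $\nu^2$ blocks of $\mathcal R_1(MM'^\top)$ are the vectorizations of $T_{ij}:=\sum_bG_{bi}\otimes G'_{bj}$. With $Z:=\sum_{i,j}T_{ij}\otimes T_{ij}$, the constraints give

$$\langle\Pi,MM'^\top\rangle^2\le\sum_{i,j}(\operatorname{vec}T_{ij})^\top\Omega\operatorname{vec}T_{ij}=\langle\mathcal R_2(\Omega),Z\rangle .$$

The entries of $T_{ij}$ are uncorrelated with variance $L$. Thus $\langle\mathcal R_2(\Omega),\mathbb EZ\rangle=\nu^2L\operatorname{tr}\Omega\le N\operatorname{tr}\Omega$, and

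$$|MM'^\top|^2\le(2r)^\ell\,(N+\|Z-\mathbb EZ\|). \tag{8}$$

After reordering Kronecker factors, $Z=\sum_{b,b'}Y_{bb'}\otimes Y'_{bb'}$, where $Y_{bb'}=\sum_iG_{bi}\otimes G_{b'i}$ and $Y'$ is built from $G'$. We have $\mathbb EY_{bb'}=\nu\mathbf 1\{b=b'\}J_0$, where $J_0=\operatorname{vec}I(\operatorname{vec}I)^\top$ has norm $n_0$. With bars denoting centering,

$$Z-\mathbb EZ=\nu J_0\otimes\sum_b\bar Y'_{bb}+\sum_b\bar Y_{bb}\otimes\nu J_0+\sum_{b,b'}\bar Y_{bb'}\otimes\bar Y'_{bb'} .$$

By Lemma 1, each of the first two terms has expected norm at most $C\nu n_0^2\sqrt{L\nu}\le CN$. For the third, two applications of Lemma 1(a) and one of Lemma 1(b) give the bound

$$4\,\mathbb E\Big\|\sum_{b,b',i,j}G^{(1)}_{bi}\otimes G^{(2)}_{b'i}\otimes G^{(3)}_{bj}\otimes G^{(4)}_{b'j}\Big\|\le Cn_0^2L\nu=CN .$$

So (8) yields $\mathbb E|MM'^\top|\le CE_\ell$, and (7) completes the proof. ∎

We now prove the theorem. Define

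$$F(\mathcal U):=\frac1m\sum_{i\notin S}|\langle\mathcal A_i,\mathcal U\rangle|-\frac1m\sum_{i\in S}|\langle\mathcal A_i,\mathcal U\rangle| .$$

The triangle inequality gives $f(\mathcal X_\star+\mathcal U)-f(\mathcal X_\star)\ge F(\mathcal U)$. Moreover, $\mathbb EF(\mathcal U)\ge\mu\|\mathcal U\|_{\mathsf F}$.

Let $\Delta:=\sup_{\mathbb K}(\mathbb EF-F)$. Symmetrization and contraction give $\mathbb E\Delta\le2W/\sqrt m$. Since $\mathbb K$ lies in the unit ball, $\Delta$ is $m^{-1/2}$-Lipschitz in $A$. By Lemma 2 and Gaussian concentration, $\Delta\le\epsilon_0\mu$ with probability at least $1-e^{-c\mu^2m}$. On this event, homogeneity gives, for every $a>0$,

$$f(\mathcal X_\star+\mathcal U)-f(\mathcal X_\star)\ge\mu\,(\|\mathcal U\|_{\mathsf F}-\epsilon_0a)\qquad\text{for all }\mathcal U\in a\mathbb K. \tag{9}$$

Suppose $\|\mathcal X_t-\mathcal X_\star\|_{\mathsf F}\le\lambda_t$. Since $\mathcal X_\star-\mathcal X_t\in\mathbb T_{2r}$, the truth is feasible in (4), and $\mathcal Z_t-\mathcal X_\star\in2\lambda_t\mathbb K$. By (4) and (9), $\|\mathcal Z_t-\mathcal X_\star\|_{\mathsf F}\le3\epsilon_0\lambda_t$. By (F1),

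$$\|\mathcal X_{t+1}-\mathcal X_\star\|_{\mathsf F}\le3(1+\sqrt K)\epsilon_0\lambda_t=\lambda_{t+1},$$

which closes the induction.

Taking $\mathcal U=-\mathcal X_\star$ in (9) shows that $f(0)\ge\mu\|\mathcal X_\star\|_{\mathsf F}/2$. Finally, there are at most $(e/p_s)^{p_sm}$ supports, so a union bound covers all of them when $p_s$ is small. ∎

### 4.2. Proof of Theorem 2

We first construct a small dense perturbation that cancels the detectable part of the signal. We then imitate that perturbation by sparse outliers.

In this subsection, $\ell$ is the smallest index in $\{1,\dots,K-1\}$ with $E_{\ell+1}\ge m_\star$. It exists because $E_K\ge\max\{D_{K-1},E_{K-1}\}$. If $\ell\ge2$, then $E_\ell<m_\star$, which forces $D_\ell\ge m_\star$. If $\ell=1$, then $D_1\ge\max\{D_2,E_2\}\ge m_\star$. Writing $D:=D_\ell$ and $E:=E_{\ell+1}$, we have

$$\min\{D,E\}\ge\Lambda m,\qquad D\ge r^{\ell+1}. \tag{10}$$

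**Step 1: the part to be cancelled.** Let $P_1,\dots,P_K$ be the factor projections of $\mathcal X_\star$. Given them, $\mathcal X_\star\sim\mathcal N(0,\Sigma_\star)$ with $\Sigma_\star=r^{-K}P_1\otimes\cdots\otimes P_K$.

Put $\rho=r/n$ and $Q_j=P_j/r-I/n$. Then $\operatorname{tr}Q_j=0$, $\|Q_j\|\le1/r$ and $\|Q_j\|_*\le2$. For $J\subseteq[K]$, let $\Sigma_J$ be the Kronecker product with $Q_j$ in the modes $j\in J$ and $I/n$ in the others. Thus $\Sigma_\star=\sum_J\Sigma_J$.

On the range of $\Sigma_\star$, the matrix $\sum_{|J|\le\ell}\Sigma_J$ acts as the scalar $\theta r^{-K}$, where

$$\theta=\sum_{|J|\le\ell}(1-\rho)^{|J|}\rho^{K-|J|}\le1-2^{-K}.$$

Define

$$B:=\frac{\sum_{|J|\le\ell}\Sigma_J-\theta\Sigma_\star}{1-\theta},\qquad\text{so that}\qquad\Sigma_\star-B=\frac1{1-\theta}\sum_{|J|>\ell}\Sigma_J. \tag{11}$$

The matrix $B$ vanishes on the range of $\Sigma_\star$. On the orthogonal complement it equals $(1-\theta)^{-1}\sum_{|J|\le\ell}\Sigma_J$. Its spectrum is deterministic, and

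$$\operatorname{tr}B=1,\qquad\|B\|_*\le C,\qquad\|B\|\le C/D,\qquad\|B\|_{\mathsf F}^2\le C/D. \tag{12}$$

**Step 2: a small dense perturbation.** Let $\delta=p/(6d^3)$, $t_0=C_1d\log n$ and $\sigma^2=\delta^2/t_0$. The constant $C_1$ is chosen in Step 5, and $C_0$ is then taken large in terms of $C_1$ and $K$. Define

$$\Gamma:=(2+\sigma^2-\|\mathcal X_\star\|_{\mathsf F}^2)I_m-ABA^\top,\qquad\tilde e:=\Gamma^{1/2}\xi .$$

Here $\xi\sim\mathcal N(0,I_m)$ is independent of everything else, and the symmetric square root is imaginary on any negative eigenspace. Let

$$\mathcal E:=\{\|\Gamma-\sigma^2I\|\le\sigma^2,\ \|\tilde e\|_\infty\le\delta\},\qquad e:=\tilde e\,\mathbf 1_{\mathcal E}.$$

Then $e$ is real and $\|e\|_\infty\le\delta$.

We have $\Gamma-\sigma^2I=(1-\|\mathcal X_\star\|_{\mathsf F}^2)I+(I-ABA^\top)$. Apply a chi-square bound to the first term. For the second, apply the Hanson–Wright inequality, with (12), on a $1/4$-net of the unit sphere of $\mathbb R^m$. This gives

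$$\Pr(\|\Gamma-\sigma^2I\|>\sigma^2)\le2\exp(-c\sigma^4r^K)+2\cdot9^m\exp(-c\sigma^4D)\le\exp(-t_0).$$

The last inequality uses $r\ge\Lambda$ and $D\ge\Lambda m$, with $C_0$ large. When $\|\Gamma-\sigma^2I\|\le\sigma^2$, each $\tilde e_i$ is conditionally a centered real Gaussian of variance at most $2\sigma^2$. Hence

$$\Pr(\mathcal E^c)\le3m\exp(-t_0/4). \tag{13}$$

Put $z=\mathcal A(\mathcal X_\star)+e$ and $\tilde z=\mathcal A(\mathcal X_\star)+\tilde e$. Let $\mathbb Q_0$ be the law under which $z\sim\mathcal N(0,(1+\sigma^2)I)$ is independent of $A$, and let $\{H_\gamma\}$ be its orthonormal Hermite basis. Steps 3–5 show that

$$\Big(\sum_{1\le|\gamma|\le d}\big(\mathbb EH_\gamma(A,z)\big)^2\Big)^{1/2}\le\Lambda^{-1/4}. \tag{14}$$

**Step 3: an exact generating function.** For small $\Theta\in\mathbb R^{m\times N}$ and $\omega\in\mathbb R^m$, write $w=\omega^\top\omega$ and $\tau=\Theta^\top\omega$. Set

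$$\Phi(\Theta,\omega):=\mathbb E\exp\Big(\langle\Theta,A\rangle+\omega^\top\tilde z-\tfrac12\|\Theta\|_{\mathsf F}^2-\tfrac12(1+\sigma^2)w\Big).$$

This is analytic near zero, because $\|\tilde z\|_2$ is dominated by a quadratic function of Gaussians.

For a polynomial, define the norm $\|\sum_\gamma c_\gamma x^\gamma\|_\circ^2:=\sum_\gamma\gamma!\,|c_\gamma|^2$. The Hermite generating function and the inequality $1+\sigma^2\ge1$ give

$$\sum_{1\le|\gamma|\le d}|\mathbb EH_\gamma(A,\tilde z)|^2\le\|\Phi_{[1,d]}\|_\circ^2, \tag{15}$$

where $\Phi_{[1,d]}$ collects the Taylor terms of degrees $1$ through $d$.

To compute $\Phi$, first average over $\xi$. The factor $\exp(\langle\Theta,A\rangle-\frac12\|\Theta\|_{\mathsf F}^2)$ shifts the mean of $A$ to $\Theta$, so that $g:=A^\top\omega$ has law $\mathcal N(\tau,wI)$. Therefore

$$\Phi=\exp(w/2)\;\mathbb E\exp\Big(\langle g,\mathcal X_\star\rangle-\tfrac w2\|\mathcal X_\star\|_{\mathsf F}^2-\tfrac12g^\top Bg\Big).$$

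Since $B\mathcal X_\star=0$, the linear and quadratic terms in $g$ are conditionally independent. Integrating over $g$, and then over $\mathcal X_\star$ given the projections, yields

$$\Phi=\chi(w)\;\mathbb E\exp\big(\tfrac12\tau^\top\Sigma(w)\tau\big), \tag{16}$$

where

$$\chi(w):=\exp(w/2)\det(I+wB)^{-1/2},\qquad\Sigma(w):=\Sigma_\star-B(I+wB)^{-1}.$$

**Step 4: bounding the coefficients.** Regard $w$ as a complex variable with $|w|\le R:=c\sqrt D$, where $c$ is small. Because $\operatorname{tr}B=1$, the linear term of $\log\chi$ vanishes. By (12), $|\log\chi(w)|\le|w|^2\|B\|_{\mathsf F}^2$, so $|\chi(w)|\le2$. Also,

$$\|\Sigma(w)-(\Sigma_\star-B)\|_*=\|wB^2(I+wB)^{-1}\|_*\le C/\sqrt D. \tag{17}$$

The matrices $\Sigma_J$ span the commutative algebra generated by the $K$ mode projections. Thus $\Sigma(w)=\sum_Ja_J(w)\Sigma_J$ with deterministic coefficients.

The coefficient of $\Sigma_J$ is extracted by taking the trace against the Kronecker product with $(P_j-\rho I)/(1-\rho)$ in the modes $j\in J$ and $I$ elsewhere. That product has spectral norm one. By (11) and (17),

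$$|a_J(w)|\le C\ \text{ for all }J,\qquad|a_J(w)|\le C/\sqrt D\ \text{ for }|J|\le\ell. \tag{18}$$

Let primes denote an independent copy of the projections. Given $P_j$, the variable $\phi=\|P_jP_j'\|_{\mathsf F}$ is a $1$-Lipschitz function of a Haar rotation, and $\mathbb E\phi^2=r^2/n$. By (F3),

$$\|\phi^2-r^2/n\|_{L^k}\le C(r\sqrt k+k)/n .$$

Since $\operatorname{tr}(Q_jQ_j')=r^{-2}(\phi^2-r^2/n)$, it follows that $\|\operatorname{tr}(Q_jQ'_j)\|_{L^k}\le Ck/(rn)$.

The $Q_j$ are traceless, so $\operatorname{tr}(\Sigma_J\Sigma'_{J'})=0$ for $J\ne J'$. Consequently,

$$\operatorname{tr}\big(\Sigma(w)\overline{\Sigma'(w)}\big)=\sum_J|a_J(w)|^2\,n^{|J|-K}\prod_{j\in J}\operatorname{tr}(Q_jQ_j').$$

By independence across modes, (18) and (10), its $L^k$ norm is at most

$$Ck^KN^{-1}(D^{-1}+r^{-\ell-1})\le Ck^K/E^2 .$$

The $k$-th moment of this trace equals $\|\mathbb E\,\Sigma(w)^{\otimes k}\|_{\mathsf F}^2$.

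Let $M_{jk}$ be the coefficient of $w^j$ in $\chi(w)\,\mathbb E\,\Sigma(w)^{\otimes k}$. Cauchy's estimate on $|w|=R$ gives

$$\|M_{jk}\|_{\mathsf F}\le2R^{-j}(Cd^{K/2}/E)^k\qquad(0\le k\le d).$$

By (16),

$$\Phi=\sum_{j,k\ge0}\frac{w^j\langle M_{jk},\tau^{\otimes2k}\rangle}{2^kk!}.$$

The numerator is homogeneous of degree $t=2j+4k$ in $x=(\Theta,\omega)$. Expanding $w$ and $\tau$ writes it as $\langle T,x^{\otimes t}\rangle$, with $\|T\|_{\mathsf F}=m^{j/2+k}\|M_{jk}\|_{\mathsf F}$. Cauchy–Schwarz gives $\|\langle T,x^{\otimes t}\rangle\|_\circ\le\sqrt{t!}\,\|T\|_{\mathsf F}$, and $\sqrt{t!}\le d^{j+2k}$ for $t\le d$. Using (10), we obtain

$$\|\Phi_{[1,d]}\|_\circ\le2\sum_{(j,k)\ne(0,0)}\Big(Cd\sqrt{\frac mD}\Big)^j\Big(\frac{Cd^{2+K/2}m}{E}\Big)^k\le\tfrac12\Lambda^{-1/4} \tag{19}$$

once $C_0$ is large.

**Step 5: removing the exceptional event.** We have $d\le\Lambda\le n$ and $m\le N$. Thus every coordinate of $A$, $z$ and $\tilde z$ has $L^{2d}$ norm at most $n^C$. For $|\gamma|\le d$, it follows that $H_\gamma(A,z)$ and $H_\gamma(A,\tilde z)$ have $L^2$ norm at most $n^{Cd}$. There are at most $n^{Cd}$ such indices, and $z=\tilde z$ on $\mathcal E$.

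By Cauchy–Schwarz and (13), the two vectors of Hermite moments differ in Euclidean norm by at most $n^{Cd}\exp(-t_0/8)$. For $C_1$ large this is at most $1/n$, and $1/n\le\frac12\Lambda^{-1/4}$. Together with (15) and (19), this proves (14).

**Step 6: imitation by sparse outliers.** Let $U$ be uniform on $[-1,1]$, and let $\varphi_j$ be the Legendre polynomials. They satisfy $|\varphi_j|\le1$ on $[-1,1]$ and $\mathbb E\varphi_j(U)\varphi_k(U)=\mathbf 1\{j=k\}/(2j+1)$. For $|a|\le\delta$, define

$$\psi_a(u):=1+\frac{1-p}p\sum_{j=1}^d(2j+1)\big(\varphi_j(0)-\varphi_j(-a)\big)\varphi_j(u).$$

Bernstein's polynomial inequality gives $|\varphi_j'|\le2j$ on $[-\frac12,\frac12]$. Hence $|\psi_a-1|\le6d^3\delta/p=1$, and $\psi_a$ is a probability density relative to the law of $U$. By orthogonality, every polynomial $q$ of degree at most $d$ satisfies

$$\mathbb E[\psi_a(U)q(a+U)]=\mathbb Eq(a+U)+\frac{1-p}p\big(q(a)-q(0)\big). \tag{20}$$

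Draw $S$ independently of everything above. Set $s_i=0$ for $i\notin S$. For $i\in S$, set $s_i=e_i+U_i$, where the $U_i$ are conditionally independent with densities $\psi_{e_i}$. This defines $\mathbb P$, and property 2 holds.

Let $\eta$ be an independent vector with i.i.d. entries, each equal to $0$ with probability $1-p$ and uniform on $[-1,1]$ otherwise. Define $\mathbb Q$ as the law of $(A,z+\eta)$ when $(A,z)\sim\mathbb Q_0$. Property 1 holds.

By (20),

$$\mathbb E[q(s_i)\mid A,\mathcal X_\star,e]=(1-p)q(e_i)+p\,\mathbb E_Uq(e_i+U)=\mathbb E_\eta q(e_i+\eta_i).$$

Let $\bar h(A,z):=\mathbb E_\eta h(A,z+\eta)$, which is a polynomial of degree at most $d$. Conditional independence of the coordinates gives $\mathbb E_{\mathbb P}h=\mathbb E\bar h(A,\mathcal A(\mathcal X_\star)+e)$. Also $\mathbb E_{\mathbb Q}h=\mathbb E_{\mathbb Q_0}\bar h$ and $\operatorname{Var}_{\mathbb Q_0}\bar h\le\operatorname{Var}_{\mathbb Q}h$. Expanding $\bar h$ in the Hermite basis and applying Cauchy–Schwarz with (14) proves (6). ∎

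### 4.3. Proof of Corollary 1

For small $\varepsilon'$ and large $n$ we have $\Lambda\le\min\{r,n^\varepsilon\}$, so Theorem 2 applies.

Under $\mathbb Q$, the tensor $\mathcal A^*(y)/\|y\|_2$ is standard Gaussian and $\|y\|_2=O_P(\sqrt m)$. By (F2), $\langle y,\mathcal A(\widehat{\mathcal X})\rangle=o_P(m)$.

Under $\mathbb P$, we have $\|s\|_2^2\le4|S|=o_P(m)$. The isometry in (F2), polarization and Cauchy–Schwarz give $\langle y,\mathcal A(\widehat{\mathcal X})\rangle=m\langle\mathcal X_\star,\widehat{\mathcal X}\rangle+o_P(m)$. ∎

### 4.4. Proof of Proposition 1

Let $u=\mathcal A(\mathcal X_\star)$ and $\mathcal T=\mathcal A^*(v)/\|v\|_2$. Relations written with $\asymp$ hold with probability tending to one, with constants that may depend on $p_s$. If $X$ and $G$ are matricizations of $\mathcal X_\star$ and of a standard Gaussian tensor $\mathcal G$ along the same mode, then

$$\|GG^\top-n^{K-1}I\|=O_P(n^{K/2}),\quad\|XG^\top\|_{\mathsf F}=O_P(\sqrt n),\quad\|XG^\top\|=O_P(\sqrt n\|X\|). \tag{21}$$

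**(a)** The weights are a function of $(u,s)$, so they are independent of the components of the $\mathcal A_i$ orthogonal to $\mathcal X_\star$. We may therefore write $\mathcal T=\gamma\mathcal X_\star+\mathcal G$, with $\gamma=\langle u,v\rangle/\sqrt m+O_P(1)$. Since $\langle u,v\rangle\ge\sum_{i\notin S}|u_i|-\sum_{i\in S}|u_i|$, we have $\gamma\asymp\sqrt m$.

In any mode, the top-$r$ projection $\widehat P$ captures at least as much energy of $\mathcal T$ as the true projection does. By (21),

$$\gamma^2\|(I-\widehat P)X\|_{\mathsf F}^2=O_P(\sqrt{mnr}+rn^{K/2})=o_P(m).$$

By (F2), projecting $\mathcal G$ in all modes leaves norm $O_P(\sqrt{nr+r^K})$. Hence $\|\mathcal H_r(\mathcal T)-\gamma\mathcal X_\star\|_{\mathsf F}=o_P(\sqrt m)$, which proves (a).

**(b)** Choose a rank-$r$ projection $P'$ orthogonal to the first mode space of $\mathcal X_\star$. Then $\Pi':=P'\otimes I$ has rank $D_1=rn^{K-1}$.

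The adversary will set $y_i\in\{\pm1\}$ on $S$. The truncation level is then at least one and does not depend on these signs. For either weighting, $v_i=y_i$ on $S$, the vector $v_{S^c}$ is a function of $u$, and $\|v_{S^c}\|_2^2\asymp\|v\|_2^2\asymp m$. Choose

$$g:=\sum_{i\notin S}v_i\Pi'\mathcal A_i,\qquad y_i:=\operatorname{sign}\langle\mathcal A_i,g\rangle\quad(i\in S).$$

Condition on $u$, and put $b=\sum_{i\in S}|\langle\mathcal A_i,g\rangle|/\|g\|_2\asymp m$. Splitting along $g$ and its orthogonal complement gives

$$\|v\|_2^2\,\|\Pi'\mathcal T\|_{\mathsf F}^2=(\|g\|_2+b)^2+|S|\,\chi^2_{D_1-1},\qquad\|g\|_2^2=\|v_{S^c}\|_2^2\,\chi^2_{D_1},$$

where $\chi^2_k$ denotes a chi-square variable with $k$ degrees of freedom. Since $1\ll m\ll D_1$, it follows that $\|\Pi'\mathcal T\|_{\mathsf F}^2-D_1\asymp\sqrt{mD_1}$.

The law of $\Pi'\mathcal T$ is rotation invariant in the range of $\Pi'$. The component of $\mathcal T$ orthogonal to this range and to $\mathcal X_\star$ is an independent standard Gaussian. We can thus couple $\mathcal T$ with a standard Gaussian tensor so that its first matricization is

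$$(I+\beta P')G+\gamma X,\qquad\beta\asymp\sqrt{m/D_1},\quad\gamma=O_P(\sqrt m).$$

By (21) and $\|X\|^2\le\kappa^2/r$, its Gram matrix differs from $n^{K-1}(I+\beta P')^2$ in spectral norm by

$$O_P\big(n^{K/2}+\sqrt{mn/r}+m/r\big).$$

The eigengap of $n^{K-1}(I+\beta P')^2$ is of order $\sqrt{mn^{K-1}/r}$. This dominates the error when $nr\ll m\ll D_1$. By the Davis–Kahan theorem, the first-mode projection satisfies $\|\widehat P-P'\|=o_P(1)$. Since $P'X=0$,

$$|\langle\mathcal X_{\rm sp},\mathcal X_\star\rangle|\le\|\widehat P-P'\|\,\|\mathcal X_{\rm sp}\|_{\mathsf F},$$

which proves (b). ∎

## 5. CONCLUSIONS

Adversarial outliers leave the local sample complexity of Tucker regression unchanged up to constants, but they move its global low-degree threshold to $m_\star$. A semidefinite method attains this threshold for every fixed order and every condition number. It remains open how the threshold behaves as the outlier fraction decays polynomially, and whether a method working only with the factors can attain $m_\star$.
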